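# SHARP BOUNDS FOR THE RATIO OF LOCAL TO GLOBAL MINIMA IN BOX-CONSTRAINED BILINEAR ELLIPTIC CONTROL WITH FULL OBSERVATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracking problem for a bilinear elliptic equation is studied, where the control is a step function with values in a box and the state is observed on the whole domain. The worst case, over all sources, targets and regularization parameters, of the ratio between the cost of a stationary point and the global minimum is determined exactly. If the width of the box is less than eight times the least eigenvalue of the state operator, this ratio has an explicit bound, which also holds for every Galerkin model obtained by proper orthogonal decomposition (POD). For every domain and diffusion coefficient the bound is approached by suitable partitions into at most three sets. It yields an a-posteriori lower bound for the global minimum, and an inexact SQP method that reaches the bound at a rate independent of all data. With partial observation, or with at least two controls and no upper constraint, no finite ratio exists.

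*Key words and phrases.* Optimal control, bilinear elliptic equation, global optimality, proper orthogonal decomposition, a-posteriori estimates, inexact SQP method.

## 1. Introduction

Once the state has been eliminated, a control problem for a partial differential equation reads

$$\min \hat J(u)\quad\text{subject to}\quad u\in U_{ad}. \tag{1.1}$$

The set $U_{ad}$ is convex, but in general $\hat J$ is not. Numerical methods therefore look for *stationary points*, i.e., for $u\in U_{ad}$ with

$$\hat J'(u)(v-u)\ge0\quad\text{for all }v\in U_{ad}. \tag{1.2}$$

Kahlbacher and Volkwein [10] treat a tracking problem for the equation $-\nabla\cdot(\kappa\nabla y)+uy=f$ with finitely many control parameters. They apply sequential quadratic programming (SQP), reduce the subproblems by POD, and choose the POD rank by the a-posteriori estimator of [18]. Their convergence theorem is local. Even a vanishing estimator does not say how the computed control compares with the global minimum $\hat J^*$.

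We ask by what factor the cost of a stationary point can exceed $\hat J^*$, and whether a POD model can be worse in this respect than the worst full model. We take step functions as controls and restrict their values to a box, as is done in [10] for the snapshots. For observation on the whole domain we obtain the following answers.

For each partition and each box, the worst factor over all data is $\gamma^{-2}$ if $\gamma>0$ and infinite otherwise. Here $\gamma$ is the least cosine of finitely many explicit operators (Theorem 2.2).

Let $\varrho$ be the width of the box divided by the least eigenvalue of the state operator at the lower bound. Then every stationary point satisfies $\hat J(u)\le C(\varrho)\hat J^*$ for $\varrho<8$, where

$$C(\varrho)=\begin{cases}\Big(1+\dfrac{\varrho^2}{2(1+\varrho)}\Big)^2&\text{for }0<\varrho\le2,\\[2mm] \Big(\dfrac{8+\varrho}{8-\varrho}\Big)^2&\text{for }2\le\varrho<8,\end{cases} \tag{1.3}$$

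and the same holds within every POD Galerkin model (Theorem 3.2). For instance, $C(1/2)<1.18$ and $C(1)=25/16$. With the convention $C(\varrho)=\infty$ for $\varrho\ge8$, the function $C$ is best possible for every domain and every diffusion coefficient, if the partition may vary (Theorem 3.5). It cannot be lowered for positive data either, if the coefficients may vary too (Proposition 3.6).

The known global results are of a different kind. In [1] a stationary point of a semilinear problem is shown to be a global minimizer if its adjoint state is small. The POD estimates of [12] for nonlinear problems concern the distance to a nearby local solution. For the present bilinear term, lower bounds for the minimum are computed instance by instance from McCormick relaxations [11, 14, 15]. For elliptic coefficient problems with exact data we refer to [2, 8], and for the geometric theory of nonlinear least squares to [3].

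It is known that an acute angle between secants and tangents excludes spurious stationary points when the data are exact. This idea underlies the tangential cone conditions [6, 13, 16] and the analysis of system identification in [7]. The cosine of an operator is taken from [5], and positivity of products of positive matrices is studied in [17]. The usual verification of the cone condition, by the resolvent identity, would give the factor $(1-\varrho^2)^{-1}$ for $\varrho<1$. To our knowledge, the sharp factor (1.3) is new, and so is the converse statement that the worst angle is always realized by strict local minimizers.

Section 2 introduces the problem and gives the exact formula. The bound (1.3), its sharpness and the a-posteriori estimate are the subject of Section 3. In Section 4 we derive a global estimate for an inexact SQP method. Section 5 contains three examples, two of which show that the upper constraint and the full observation are needed. The longer proofs are collected in the Appendix.

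## 2. The bilinear control problem

In this section we fix the setting and determine the worst-case ratio.

**2.1. The state equation.** Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded connected Lipschitz domain with boundary $\Gamma$. We set $V=H^1(\Omega)$ and $H=L^2(\Omega)$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $H$.

A *partition* is a family of disjoint nonempty open sets $\Omega_1,\dots,\Omega_N\subset\Omega$, not necessarily connected, whose union has full measure. With $b_i=\chi_{\Omega_i}$ and $0<\underline u_i<\overline u_i$ we define

$$U_{ad}=\Big\{u=\sum_{i=1}^Nu_ib_i\ \Big|\ \underline u_i\le u_i\le\overline u_i\Big\}.$$

A control is a *vertex* if $u_i\in\{\underline u_i,\overline u_i\}$ for all $i$. The lowest and highest vertices are denoted by $\underline u$ and $\overline u$.

The coefficient $\kappa$ takes finitely many positive values and is locally constant on an open set $\Omega_0\subset\bigcup_i\Omega_i$ of full measure. For $\eta>0$ let

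$$a_u(y,\varphi)=\int_\Omega\kappa\nabla y\cdot\nabla\varphi+uy\varphi\,\mathrm dx+\eta\int_\Gamma y\varphi\,\mathrm ds .$$

Given $f\in H$ and $g\in L^2(\Gamma)$, the state $y(u)\in V$ is the solution to

$$a_u(y,\varphi)=\langle f,\varphi\rangle+\int_\Gamma g\varphi\,\mathrm ds\quad\text{for all }\varphi\in V. \tag{2.1}$$

Let $A_u$ be the self-adjoint operator in $H$ associated with $a_u$. Its inverse is compact. We use two standard facts; see [4, Theorems 8.24 and 8.19].

- **(F1)** For every $\Omega'\Subset\Omega$ the operator $A_u^{-1}:H\to C^{0,\alpha}(\overline{\Omega'})$ is bounded for some $\alpha>0$.
- **(F2)** If $h\in H$, $h\ge0$ and $h\ne0$, then $A_u^{-1}h>0$ in $\Omega$.

Let $\lambda$ be the least eigenvalue of $A_{\underline u}$, and set

$$\omega=\max_i(\overline u_i-\underline u_i),\qquad\varrho=\omega/\lambda .$$

For $u,v\in U_{ad}$ and $h=(u-v)y(u)$, the secant and the tangent of the control-to-state map are

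$$r=y(v)-y(u)=A_v^{-1}h,\qquad z=y'(u)(v-u)=A_u^{-1}h. \tag{2.2}$$

Hence $z=T_{uv}r$, where

$$T_{uv}\phi=\phi-A_u^{-1}\big((u-v)\phi\big)\quad\text{for }\phi\in H$$

defines the bounded extension of $A_u^{-1}A_v$. The operator $T_{uv}-I$ is compact, and

$$T_{uv}^{-1}=T_{vu},\qquad\|T_{uv}-I\|\le\|u-v\|_{L^\infty(\Omega)}/\lambda. \tag{2.3}$$

**2.2. The optimal control problem.** Let $\Omega_m\subset\Omega$ have positive measure, and let $\langle\cdot,\cdot\rangle_m$ be the inner product of $L^2(\Omega_m)$. For $y_d\in H$ and $\sigma\ge0$ we consider (1.1) with

$$\hat J(u)=\frac12\|y(u)-y_d\|_{L^2(\Omega_m)}^2+\frac\sigma2\|u\|^2 .$$

The minimum $\hat J^*$ is attained, since $U_{ad}$ is compact. **Except in Lemma 2.1 and Example 3 we assume $\Omega_m=\Omega$.**

Let $\Lambda\in[1,\infty]$ be the infimum of all $L\ge1$ such that $\hat J(u)\le L\hat J^*$ for all data $f,g,y_d,\sigma$ and all stationary points $u$. It depends on $\Omega$, $\kappa$, $\eta$, the partition and the box.

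**2.3. The worst-case ratio.** The next lemma turns a single inequality for $T_{uv}$ into a local minimizer with respect to all $N$ parameters. It is proved in the Appendix.

**Lemma 2.1.** *Let $u$ be a vertex, $v\in U_{ad}$, and let $r,w\in H$ satisfy $\langle w,T_{uv}r\rangle_m<0$. For every $\varepsilon>0$ there are $\tilde v\in U_{ad}$ and $f,y_d\in H$ such that, with $g=0$,*

$$\|y(\tilde v)-y(u)-r\|<\varepsilon,\qquad\|y_d-y(u)-w\|<\varepsilon,$$

*and $u$ is a strict local minimizer for all sufficiently small $\sigma\ge0$. If $w=r$, one can take $y_d=y(\tilde v)$.*

For an invertible operator $T$ on $H$ we put, as in [5],

$$\cos T=\inf_{r\ne0}\frac{\langle r,Tr\rangle}{\|r\|\,\|Tr\|},\qquad\text{and we define}\quad\gamma=\min_{u,v\text{ vertices}}\cos T_{uv}.$$

**Theorem 2.2.** *If $\gamma>0$, then $\Lambda=\gamma^{-2}$. If $\gamma\le0$, then $\Lambda=\infty$. The value of $\Lambda$ does not change if only strict local minimizers and $\sigma>0$ are admitted. If $\gamma<0$, there are data with $\sigma=0$ and $\hat J^*=0$ for which a strict local minimizer has positive cost.*

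The proof is in the Appendix. In [10, Corollary 2.5] a small residual gives local optimality. We obtain a global counterpart.

**Corollary 2.3.** *Let $\gamma>0$, and let $u^\dagger\in U_{ad}$ be such that $y(u^\dagger)$ vanishes identically on no $\Omega_i$. If $\sigma+\|y_d-y(u^\dagger)\|$ is sufficiently small, the global minimizer is the only stationary point.*

*Proof.* As $(y_d,\sigma)\to(y(u^\dagger),0)$ we have $\hat J^*\to0$. By Theorem 2.2, every limit $u$ of stationary points satisfies $y(u)=y(u^\dagger)$. Thus $(u-u^\dagger)y(u^\dagger)=0$, so that $u=u^\dagger$. For the limiting data the Hessian at $u^\dagger$ is $s\mapsto\|A_{u^\dagger}^{-1}(s\,y(u^\dagger))\|^2$, which is positive definite. By continuity, $\hat J$ is strictly convex on a fixed ball around $u^\dagger$ for nearby data, and this ball contains all stationary points. □

## 3. Explicit bounds for the full and the POD Galerkin model

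In this section we bound the ratio in terms of $\varrho$ alone. Let $V^\ell\subset V$ be any finite-dimensional subspace, for example a POD space of rank $\ell$. Replacing $V$ by $V^\ell$ in (2.1) defines the reduced state $y^\ell(u)$ and the reduced cost $\hat J^\ell$. The proofs of Lemma 3.1, Theorem 3.5 and Proposition 3.6 are deferred to the Appendix.

**3.1. A substitute for convexity.** We define $q=q(\varrho)>0$ and $\gamma_0$ by

$$q^2=\max_{0\le t\le\omega/2}\frac{\omega t}{2(\lambda+t)^2}=\begin{cases}\varrho^2/(2+\varrho)^2&\text{for }\varrho\le2,\\ \varrho/8&\text{for }\varrho\ge2,\end{cases}\qquad\gamma_0=\frac{1-q^2}{1+q^2}. \tag{3.1}$$

Then $\gamma_0>0$ exactly when $\varrho<8$, and in this case $\gamma_0^{-2}=C(\varrho)$.

**Lemma 3.1.** *For all $u,v\in U_{ad}$ the secant and the tangent satisfy $\|r-z\|\le q\,\|r+z\|$. The same holds with $y^\ell$ in place of $y$.*

**Theorem 3.2.** *Let $\varrho<8$. For all $u,v\in U_{ad}$,*

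$$\hat J(v)\ge\gamma_0^2\,\hat J(u)+\gamma_0\,\hat J'(u)(v-u)+\frac{\gamma_0\sigma}{1+\gamma_0}\|v-u\|^2. \tag{3.2}$$

*In particular, $\hat J(u)\le C(\varrho)\min\hat J$ at every stationary point. Both statements also hold for $\hat J^\ell$.*

*Proof.* By Lemma 3.1 we have $2\langle r,z\rangle\ge\gamma_0(\|r\|^2+\|z\|^2)$. This gives $\|r-\gamma_0z\|^2\le(1-\gamma_0^2)\|r\|^2$. With $w=y_d-y(u)$ we obtain

$$\|r-w\|^2-\gamma_0^2\|w\|^2+2\gamma_0\langle w,z\rangle=\|r\|^2-2\langle r-\gamma_0z,w\rangle+(1-\gamma_0^2)\|w\|^2\ge0 .$$

Moreover, for $s=v-u$,

$$\|v\|^2-\gamma_0^2\|u\|^2-2\gamma_0\langle u,s\rangle=(1-\gamma_0^2)\|u\|^2+2(1-\gamma_0)\langle u,s\rangle+\|s\|^2\ge\frac{2\gamma_0}{1+\gamma_0}\|s\|^2 .$$

We multiply these inequalities by $1/2$ and $\sigma/2$ and add them. Since $\hat J'(u)s=-\langle w,z\rangle+\sigma\langle u,s\rangle$, the result is (3.2). The argument for $\hat J^\ell$ is identical. □

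**3.2. A-posteriori estimate for the global minimum.** Let $u\in U_{ad}$ be arbitrary, for instance a POD suboptimal control. Following [10, 18], we measure the failure of (1.2) by a function $\zeta\in H$ with

$$\hat J'(u)(v-u)+\langle\zeta,v-u\rangle\ge0\quad\text{for all }v\in U_{ad}. \tag{3.3}$$

The smallest such $\zeta$ is a step function. Let $p=A_u^{-1}(y_d-y(u))$, and let $d_i$ be the mean of $\sigma u+y(u)p$ over $\Omega_i$. Then $\zeta_i=\max(-d_i,0)$ if $u_i=\underline u_i$, $\zeta_i=\min(-d_i,0)$ if $u_i=\overline u_i$, and $\zeta_i=-d_i$ otherwise.

**Corollary 3.3.** *Let $\varrho<8$ and $\sigma>0$. For every $u\in U_{ad}$ and every $\zeta$ satisfying* (3.3),

$$\gamma_0^2\,\hat J(u)-\frac{\gamma_0(1+\gamma_0)}{4\sigma}\|\zeta\|^2\ \le\ \hat J^*\ \le\ \hat J(u).$$

*Proof.* Insert $\hat J'(u)(v-u)\ge-\|\zeta\|\|v-u\|$ into (3.2) and minimize over $\|v-u\|$. □

**Remark 3.4.** The estimate costs one state solve and one adjoint solve, given $\lambda$. It requires neither a second-order condition nor closeness of $u$ to a solution. The proofs of Lemma 3.1 and Theorem 3.2 do not use the step structure, so they apply to any convex set of controls between $\underline u$ and $\underline u+\omega$. They also remain valid if $\lambda$ is replaced by a positive lower bound. ◊

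**3.3. Sharpness.** Let the bounds $\underline u_i=u_a$ and $\overline u_i=u_b$ be independent of $i$. Then $\varrho$ does not depend on the partition.

**Theorem 3.5.** *For all $\Omega$, $\kappa$, $\eta$, $u_a$ and $u_b$, the supremum of $\Lambda$ over the partitions with $N\le3$ equals $C(\varrho)$. If $\varrho>8$, then $\gamma<0$ for one of these partitions.*

The sources from Lemma 2.1 may change sign. One might hope that the maximum principle improves the bound for positive data, but this is not so. Note that $\lambda\ge u_a$, so that $\varrho\le\varrho_0:=(u_b-u_a)/u_a$.

**Proposition 3.6.** *Let $\Omega=(0,3)$, $g=0$ and $1\le L<C(\varrho_0)$. There are $\kappa$, $\eta$, a partition with $N=3$, positive step functions $f$ and $y_d$, and $\sigma>0$ such that a strict local minimizer $u$ satisfies $\hat J(u)>L\hat J^*$.*

## 4. The inexact SQP method

In this section we show that a variant of [10, Algorithm 3] approaches the factor $C(\varrho)$ at a universal rate. Let $\sigma>0$. As in [10], the POD basis is completed to a basis of $V$, so that the spaces $V^\ell$ are nested and have dense union.

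We use the convexified subproblem of [10] with parameter $\beta=0$. At the point $(y^k,u^k)$ it consists in minimizing

$$Q_k(v)=\frac12\big\|y(u^k)-A_{u^k}^{-1}\big((v-u^k)y^k\big)-y_d\big\|^2+\frac\sigma2\|v\|^2\quad\text{over }v\in U_{ad}.$$

Its POD version $Q_k^\ell$ arises by replacing $A_{u^k}^{-1}$ with the Galerkin solution operator on $V^\ell$. Let $v^\ell$ be the minimizer of $Q_k^\ell$. Let $\zeta^\ell$ be the smallest perturbation in the sense of (3.3) for $Q_k$ at $v^\ell$. Since $Q_k$ is strongly convex with modulus $\sigma$,

$$Q_k(v^\ell)-\min Q_k\le\|\zeta^\ell\|^2/(2\sigma). \tag{4.1}$$

> **Algorithm 1** (Inexact SQP method started at the target)
>
> 1. Set $u^0=(\underline u+\overline u)/2$ and $y^0=y_d$.
> 2. Increase $\ell$ until $\|\zeta^\ell\|^2\le\sigma Q_0(v^\ell)$. Set $u^1=v^\ell$ and $k=1$.
> 3. Set $y^k=y(u^k)$. If $u^k$ is stationary, stop.
> 4. Increase $\ell$ until $\|\zeta^\ell\|^2\le2\sigma\pi_k$, where $\pi_k=Q_k(u^k)-Q_k(v^\ell)$.
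> 5. Take the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $\hat J(u^k+t(v^\ell-u^k))\le\hat J(u^k)-t\pi_k/2$.
> 6. Set $u^{k+1}=u^k+t(v^\ell-u^k)$, increase $k$ by one, and go to step 3.

With $y^0=y_d$, the first subproblem minimizes a weighted equation error. This way of starting is familiar from parameter estimation; compare [9]. The following theorem is proved in the Appendix.

**Theorem 4.1.** *Steps 2, 4 and 5 terminate. For every $\varrho$ and every iterate with $k\ge1$,*

$$\hat J(u^k)\le2\,(1+\varrho/2)^4\,\hat J^*. \tag{4.2}$$

*There is an absolute constant $K$ such that, if $\varrho<8$,*

$$\hat J(u^k)\le\big(C(\varrho)+Kk^{-1/2}\big)\,\hat J^*. \tag{4.3}$$

**Remark 4.2.** The constant $K$ is independent of $N$, $\sigma$, the geometry, the data and the POD basis. The value given by the proof is large, and the ranks $\ell$ do depend on these quantities. ◊

## 5. Examples

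**Example 1** (One control). Let $N=1$. Then $T_{\underline u\,\overline u}=I+\omega A_{\underline u}^{-1}$ is self-adjoint, and the extreme points of its spectrum are $1$ and $1+\varrho$. By the Kantorovich inequality, which is sharp, its cosine is $2\sqrt{1+\varrho}/(2+\varrho)$. Theorem 2.2 gives

$$\Lambda=1+\frac{\varrho^2}{4(1+\varrho)},$$

which is finite for every box. ◊

**Example 2** (No upper constraint). Take any partition with $N\ge2$. Let $u=\underline u$ and $v=\underline u+Mb_1$ with $M=\overline u_1-\underline u_1$. For $r=\varepsilon b_1-(1-b_1)$ we have

$$\langle r,T_{uv}r\rangle=\|r\|^2+M\varepsilon\,\langle r,A_u^{-1}b_1\rangle .$$

By (F2), the last inner product is negative for small $\varepsilon>0$. Hence $\langle r,T_{uv}r\rangle<0$ for large $M$. By Lemma 2.1 there is an attainable target for which, with $\sigma=0$, the vertex $\underline u$ is a strict local minimizer of positive cost. It remains one for small $\sigma>0$, and when the upper bounds are removed. Thus no finite ratio exists for the one-sided admissible set of [10]. ◊

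**Example 3** (Partial observation). Let $0<|\Omega_m|<|\Omega|$ and $\chi=\chi_{\Omega_m}$, and take any partition and any box. For $u=\underline u$, $v=\overline u$ and $r=\varepsilon\chi-(1-\chi)$,

$$\langle r,T_{uv}r\rangle_m=-\varepsilon\int_{\Omega_m}A_u^{-1}\big((v-u)(1-\chi)\big)\,\mathrm dx+O(\varepsilon^2).$$

By (F2), this is negative for small $\varepsilon>0$. Lemma 2.1 again gives an attainable target and a strict local minimizer of positive cost, however narrow the box is. The numerical runs in [10] use partial observation. They are therefore not covered by Theorem 3.2, and any global guarantee for them has to use their particular data. ◊

## Appendix

**Proof of Lemma 2.1.** Join two indices $i\ne j$ if $\Omega\cap\overline\Omega_i\cap\overline\Omega_j\ne\emptyset$. This graph is connected, because $\Omega$ is connected and is covered by the $\overline\Omega_i$. Fix an oriented spanning tree with incidence matrix $(\iota_{ie})$. For each edge $e=(i,j)$ choose $x_e\in\Omega\cap\overline\Omega_i\cap\overline\Omega_j$.

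By (F1) there is $\Phi_e\in H$ with $\langle\Phi_e,\phi\rangle=(A_u^{-1}\phi)(x_e)$ for all $\phi\in H$. By (F2) its integral over $\Omega_m$ is positive. Hence

$$\mathcal O=\{w\in H\mid\langle w,\Phi_e\rangle_m\ne0\text{ for all }e\}$$

is open and dense. The set $A_v^{-1}C_c^\infty(\Omega_0)$ is dense in $H$ as well. The hypothesis is stable under small changes of $v$, $r$ and $w$. We may therefore assume that

$$v_i\ne u_i\ \text{ for all }i,\qquad r=A_v^{-1}h_0\ \text{ with }h_0\in C_c^\infty(\Omega_0),\qquad w\in\mathcal O .$$

If $w=r$, this equality can be kept. The modified $v$ will be $\tilde v$.

For $e=(i,j)$ choose nonnegative functions $\phi_{e,n}^+\in C_c^\infty(\Omega_0\cap\Omega_i)$ and $\phi_{e,n}^-\in C_c^\infty(\Omega_0\cap\Omega_j)$ of integral one, supported within distance $1/n$ of $x_e$. By (F1) and duality, $\|A_u^{-1}\phi_{e,n}^\pm-\Phi_e\|=O(n^{-\alpha})$. For real numbers $M_e$ we set $h_n=h_0+\sum_eM_e(\phi_{e,n}^+-\phi_{e,n}^-)$. Then

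$$A_u^{-1}(b_ih_n)\to z_i:=A_u^{-1}(b_ih_0)+\sum_e\iota_{ie}M_e\Phi_e\quad\text{in }H,\qquad\sum_iz_i=T_{uv}r .$$

The columns of the incidence matrix span all vectors with zero sum. Since $w\in\mathcal O$, we can choose the $M_e$ such that

$$\langle w,z_i\rangle_m=\frac1N\langle w,T_{uv}r\rangle_m<0\quad\text{for all }i .$$

Let $y_n=h_n/(u-v)\in C_c^\infty(\Omega_0)$, $f=-\kappa\Delta y_n+uy_n$ and $g=0$. Then $y(u)=y_n$, and (2.2) gives

$$r_n:=y(v)-y(u)=T_{vu}A_u^{-1}h_n\to r .$$

We put $y_d=y_n+w_n$, where $w_n=r_n$ if $w=r$, and $w_n=w$ otherwise. For $\sigma=0$ and large $n$,

$$\hat J'(u)\big((v_i-u_i)b_i\big)=-\langle w_n,A_u^{-1}(b_ih_n)\rangle_m>0\quad\text{for all }i .$$

For fixed $n$ these inequalities persist for small $\sigma>0$. The $N$ directions $(v_i-u_i)b_i$ generate the tangent cone of $U_{ad}$ at the vertex $u$. Thus $u$ is a strict local minimizer. □

**Proof of Theorem 2.2.** *Upper bound.* Let $\gamma>0$. For fixed $r$ the set $\{z\mid\langle r,z\rangle\ge\gamma\|r\|\|z\|\}$ is convex, and $v\mapsto T_{uv}r$ is affine. Hence $\cos T_{uv}\ge\gamma$ whenever $u$ is a vertex. Since $\cos T^{-1}=\cos T$, the same holds whenever $v$ is a vertex. A second application of convexity gives $\cos T_{uv}\ge\gamma$ for all $u,v\in U_{ad}$.

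Let $u$ be stationary, let $v\in U_{ad}$, and let $r,z$ be as in (2.2). In $H\times H$ we set

$$R=\big(r,\sqrt\sigma(v-u)\big),\qquad Z=\big(z,\sqrt\sigma(v-u)\big),\qquad W=\big(y_d-y(u),-\sqrt\sigma\,u\big).$$

Then $2\hat J(u)=\|W\|^2$ and $2\hat J(v)=\|R-W\|^2$, and (1.2) reads $\langle W,Z\rangle\le0$.

Let $(e_n)$ be an orthonormal sequence in $H$. We test $\cos T_{uv}\ge\gamma$ with $r+\sqrt\sigma\|v-u\|e_n$. As $T_{uv}-I$ is compact, the limit $n\to\infty$ yields

$$\langle R,Z\rangle\ge\gamma\|R\|\|Z\| .$$

If $Z=0$, then $R=0$ and $\hat J(v)=\hat J(u)$. Otherwise $R$ is the sum of a positive multiple of $Z$ and a vector of norm at most $\sqrt{1-\gamma^2}\,\|R\|$. Therefore

$$\|R-W\|^2\ge\|R\|^2-2\sqrt{1-\gamma^2}\,\|R\|\|W\|+\|W\|^2\ge\gamma^2\|W\|^2,$$

which proves $\Lambda\le\gamma^{-2}$.

*Lower bound.* Let $u,v$ be vertices with $\cos T_{uv}=\gamma$. If $\gamma<0$, we choose $r$ with $\langle r,T_{uv}r\rangle<0$ and apply Lemma 2.1 with $w=r$. As $\sigma\to0$, the cost of $u$ stays away from zero while $\hat J^*\le\sigma\|\tilde v\|^2/2$. This proves all claims for $\gamma<0$.

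The case $\gamma=1$ is trivial, so let $0\le\gamma<1$. Choose $r\ne0$ such that the cosine $c$ of the angle between $r$ and $z=T_{uv}r$ is less than one and close to $\gamma$. The vector

$$w_0=\frac1{1-c^2}\Big(r-c\,\frac{\|r\|}{\|z\|}\,z\Big)$$

satisfies

$$\langle w_0,z\rangle=0,\qquad\|w_0\|^2=\frac{\|r\|^2}{1-c^2},\qquad\|r-w_0\|^2=c^2\|w_0\|^2. \tag{A.1}$$

We apply Lemma 2.1 to $w=w_0-\varepsilon z$. For small $\varepsilon$ and then small $\sigma>0$, the vertex $u$ is a strict local minimizer and $\hat J(\tilde v)/\hat J(u)$ is arbitrarily close to $c^2$. Letting $c\to\gamma$ completes the proof. □

**Proof of Lemma 3.1.** Let $X$ stand for $V$ or $V^\ell$, and put $\mu=(u+v)/2$ and $\xi=(u-v)/2$. We define $G:H\to X$ by $a_\mu(G\phi,\varphi)=\langle\phi,\varphi\rangle$ for all $\varphi\in X$. As an operator on $H$, $G$ is self-adjoint. In both models we have $a_v(r,\varphi)=a_u(z,\varphi)$ for all $\varphi\in X$, that is,

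$$r-z=G\big(\xi(r+z)\big). \tag{A.2}$$

Passing to the adjoint operator, it suffices to show $\|\xi G\phi\|\le q\|\phi\|$ for all $\phi\in H$.

We may assume that $p=G\phi$ has norm one. Let $t=\int_\Omega|\xi|p^2\,\mathrm dx$, so that $0\le t\le\omega/2$. From $\mu=\min(u,v)+|\xi|\ge\underline u+|\xi|$ we obtain

$$\|\phi\|\ge\langle\phi,p\rangle=a_\mu(p,p)\ge\lambda+t .$$

On the other hand, $\|\xi p\|^2\le\omega t/2$. The claim now follows from (3.1). □

**Proof of Theorem 3.5.** The inequality $\Lambda\le C(\varrho)$ follows from Theorem 3.2. For the converse, let $t=\min(\omega/2,\lambda)$ be the maximizer in (3.1), and let $\theta=2t/\omega$.

For large $n$ we define $\Omega_1,\Omega_2,\Omega_3$ as the sets of $x\in\Omega$ for which the fractional part of $nx_1$ lies in $(0,\theta/2)$, $(\theta/2,\theta)$ and $(\theta,1)$, respectively. The third set is omitted if $\theta=1$. Let $u$ and $v$ be the vertices with values $(u_b,u_a,u_a)$ and $(u_a,u_b,u_a)$. For $\xi_n=(u-v)/2$ and $\mu_n=(u+v)/2$ we have

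$$\xi_n\rightharpoonup0,\qquad\xi_n^2\rightharpoonup\omega t/2,\qquad\mu_n\rightharpoonup u_a+t\qquad\text{weakly-}*\text{ in }L^\infty(\Omega).$$

Let $A_{u_a}\psi=\lambda\psi$ with $\|\psi\|=1$, and put $\phi_n=\xi_n\psi$ and $p_n=A_{\mu_n}^{-1}(\xi_n\phi_n)$. The $p_n$ are bounded in $V$. Using the compact embedding of $V$ into $H$, we pass to the limit in their weak formulation and find

$$p_n\to A_{u_a+t}^{-1}\Big(\frac{\omega t}2\,\psi\Big)=\frac{\omega t}{2(\lambda+t)}\,\psi\quad\text{in }H .$$

Furthermore, $\phi_n\rightharpoonup0$ and $\|\phi_n\|^2\to\omega t/2$. Thus $\langle\phi_n,p_n\rangle\to0$ and $\|p_n\|/\|\phi_n\|\to q$.

Since $A_up_n=\xi_n(\phi_n+p_n)$, we have $T_{uv}(\phi_n+p_n)=\phi_n-p_n$. The cosine of the angle between these two vectors tends to $(1-q^2)/(1+q^2)=\gamma_0$. Hence $\limsup_n\gamma\le\gamma_0$ along these partitions, and Theorem 2.2 gives both assertions. □

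**Proof of Proposition 3.6.** *Step 1: a network model.* For $\theta\in(0,1)$ consider the cells

$$I_1=(0,\tfrac\theta2),\quad I_3=(\tfrac\theta2,1-\tfrac\theta2),\quad I_2=(1-\tfrac\theta2,1),\quad I_4=(1,2),\quad I_5=(2,3),$$

and the partition $\Omega_1=I_1\cup(1,\frac32)$, $\Omega_2=I_2\cup(\frac32,2)$, $\Omega_3=I_3\cup I_5$. We first replace $V$ by the cellwise constant functions and $a_u$ by

$$\tau\,[y]_{\theta/2}[\varphi]_{\theta/2}+\tau\,[y]_{1-\theta/2}[\varphi]_{1-\theta/2}+\langle uy,\varphi\rangle,$$

where $\tau>0$ and the brackets denote jumps. Let $u$ and $v$ have the values $(u_b,u_a,u_a)$ and $(u_a,u_b,u_a)$, and let $\mu,\xi$ be as in the proof of Lemma 3.1. We take $f=u$ on $(0,1)$ and $f=F$ on $(1,3)$, with a constant $F>0$.

On $I_4$ and $I_5$ the state of a control with values $(u_1,u_2,u_3)$ is $2F/(u_1+u_2)$ and $F/u_3$, respectively. Hence $r=z=0$ there. On $(0,1)$ we have $y(u)=1$, and the reflection $x\mapsto1-x$ exchanges $u$ and $v$. This gives $z(x)=-r(1-x)$. Thus $\|r\|=\|z\|$, and $r+z$ is a multiple of $\xi$ on $(0,1)$. The multiple is nonzero, because $r\ne0$ and (A.2) holds in this model too.

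As $\tau\to\infty$, the solution operator for a control $\tilde u$ tends on $(0,1)$ to $\phi\mapsto\int_0^1\phi\big/\int_0^1\tilde u$. Therefore $r\to0$, and by (A.2)

$$\frac{\|r-z\|^2}{\|r+z\|^2}\to\frac{\omega t}{2(u_a+t)^2}\quad\text{with }t=\frac{\theta\omega}2 .$$

As $\theta$ varies, this limit takes every value in $(0,q(\varrho_0)^2)$. We can therefore fix $\theta$ such that the cosine $c$ of the angle between $r$ and $z$ has a limit in $(0,L^{-1/2})$. By (A.1), for large $\tau$ there is $w\in\operatorname{span}\{r,z\}$ with

$$|w|<1,\qquad\langle w,z\rangle<0,\qquad\|w\|^2>L\|r-w\|^2 .$$

Let $\sigma=0$ and $y_d=y(u)+w+(w_4\chi_{I_4}+w_5\chi_{I_5})/F$. The derivatives $D_i=\hat J'(u)b_i$ do not depend on $F$, and $\omega(D_2-D_1)=-\langle w,z\rangle>0$. The number $w_4$ adds $2w_4/(u_a+u_b)^2$ to both $D_1$ and $D_2$, while $w_5$ adds $w_5/u_a^2$ to $D_3$. For suitable $w_4,w_5$ and large $F$ we thus have $y_d>0$ and

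$$D_1<0,\qquad D_2>0,\qquad D_3>0,\qquad\hat J(u)>L\hat J(v). \tag{A.3}$$

*Step 2: approximation by* (2.1). Take four layers of length $\varepsilon$ centered at $\theta/2$, $1-\theta/2$, $1$ and $2$. Let $\kappa=\varepsilon\tau$ in the first two, $\kappa=\varepsilon^2$ in the last two, and $\kappa=1/\varepsilon$ elsewhere. Let $\eta=\varepsilon$.

Suppose that $\phi_\varepsilon\to\phi$ boundedly almost everywhere, and let $y_\varepsilon=A_{\tilde u}^{-1}\phi_\varepsilon$ with $\tilde u\in\{u,v\}$. The maximum principle gives $|y_\varepsilon|\le\|\phi_\varepsilon\|_{L^\infty}/u_a$. Hence the fluxes $j_\varepsilon=\kappa y_\varepsilon'$ are uniformly Lipschitz continuous, and they are $O(\varepsilon)$ at $0$ and $3$. Along a subsequence, $j_\varepsilon$ converges uniformly to some $j$. As $y_\varepsilon'=O(\varepsilon)$ outside the layers, we may also assume that $y_\varepsilon$ converges almost everywhere to a cellwise constant $y$.

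Integrating $y_\varepsilon'=j_\varepsilon/\kappa$ over the layers shows that $j=\tau[y]$ at the first two centers and $j=0$ at the last two. Integrating $j'=\tilde uy-\phi$ over the cells then gives the network equations, whose solution is unique.

Consequently, $y(u)$, $y(v)$ and $y'(u)b_i=-A_u^{-1}(b_iy(u))$ converge in $H$ to their network counterparts. So (A.3) holds for small $\varepsilon$ and small $\sigma>0$. Its first three inequalities make the vertex $u$ a strict local minimizer. □

**Proof of Theorem 4.1.** *Termination.* As $\ell\to\infty$, $Q_k^\ell$ and its gradient converge to those of $Q_k$, uniformly on $U_{ad}$. The function $\nabla Q_k^\ell(v^\ell)-\nabla Q_k(v^\ell)$ is an admissible perturbation. Hence $\zeta^\ell\to0$, and $Q_k(v^\ell)\to\min Q_k$ by (4.1).

Step 2 terminates because $\min Q_0>0$. For $k\ge1$, the functions $Q_k$ and $\hat J$ have the same value and derivative at $u^k$. If $u^k$ is not stationary, then $Q_k(u^k)>\min Q_k$, so that step 4 terminates. By (4.1),

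$$Q_k(v^\ell)-\min Q_k\le\pi_k,\qquad0<Q_k(u^k)-\min Q_k\le2\pi_k. \tag{A.4}$$

Convexity of $Q_k$ gives $\hat J'(u^k)(v^\ell-u^k)\le-\pi_k$, so that step 5 terminates.

*The first step.* From $y(v)-y(u^0)=A_{u^0}^{-1}((u^0-v)y(v))$ we obtain

$$Q_0(v)=\frac12\big\|T_{u^0v}\big(y(v)-y_d\big)\big\|^2+\frac\sigma2\|v\|^2 .$$

By (2.3), $T_{u^0v}$ and its inverse have norm at most $1+\varrho/2$. So each of $Q_0$ and $\hat J$ is at most $(1+\varrho/2)^2$ times the other. Step 2 and (4.1) give $Q_0(u^1)\le2\min Q_0$. This proves (4.2) for $k=1$, and the cost decreases afterwards.

*The rate.* Let $\varrho<8$, and write $\hat J_k=\hat J(u^k)$ and $E_k=\hat J_k/\hat J^*-C(\varrho)$. By (4.2), $\hat J_k\le1250\,\hat J^*$. Suppose that $E_k>0$; then $\gamma_0^{-2}<1250$. Below, $c_1$ and $c_2$ are positive absolute constants.

Let $u^*$ be a global minimizer and $s^*=u^*-u^k$. By (3.2), $\hat J'(u^k)s^*\le-\gamma_0E_k\hat J^*$. By (2.3),

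$$Q_k''(s^*,s^*)\le81\big(\|y(u^*)-y(u^k)\|^2+\sigma\|s^*\|^2\big)\le648\,\hat J_k\le B\hat J^*$$

with $B=648\cdot1250$. We evaluate $Q_k$ at the admissible point $u^k+(\gamma_0E_k/B)s^*$ and use (A.4). This gives

$$\pi_k\ge\frac{\gamma_0^2E_k^2}{4B}\,\hat J^*\ge c_1E_k^2\,\hat J^*. \tag{A.5}$$

The minimizer $\hat v$ of $Q_k$ satisfies $Q_k(v)-Q_k(\hat v)\ge\frac12\|y'(u^k)(v-\hat v)\|^2$ for all $v\in U_{ad}$. Taking $v=u^k$ and $v=v^\ell$, we infer from (A.4) that $z=y'(u^k)(v^\ell-u^k)$ has norm at most $4\sqrt{\pi_k}$.

For $0\le t\le1$ let $u_t=u^k+t(v^\ell-u^k)$. Then $y(u_t)-y^k=T_{u_tu^k}(tz)$, and (2.3) gives

$$\|y(u_t)-y^k-tz\|\le32\,t^2\sqrt{\pi_k}.$$

Since $Q_k(u_t)\le\hat J_k-t\pi_k$ and $\pi_k\le\hat J_k$, it follows that

$$\hat J(u_t)\le\hat J_k-t\pi_k+600\,t^2\big(\hat J_k\pi_k\big)^{1/2}.$$

The accepted step length is therefore at least $(\pi_k/\hat J_k)^{1/2}/2400$. Together with (A.5) this yields $E_{k+1}\le E_k-c_2E_k^3$.

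As long as $E_{k+1}>0$, we conclude that $E_{k+1}^{-2}\ge E_k^{-2}+2c_2$. Since $E_1\le1250$ and the $E_k$ decrease, this proves (4.3). □

## References

[1] A. Ahmad Ali, K. Deckelnick, and M. Hinze. Global minima for semilinear optimal control problems. *Comput. Optim. Appl.*, 65:261-288, 2016.

[2] G.S. Alberti, R. Petit, C. Poon, and I. Waldspurger. On the non-convexity issue in the radial Calderón problem. arXiv:2507.03379.

[3] G. Chavent. *Nonlinear Least Squares for Inverse Problems*. Springer, 2009.

[4] D. Gilbarg and N.S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Second edition, Springer, 1983.

[5] K. Gustafson. The angle of an operator and positive operator products. *Bull. Amer. Math. Soc.*, 74:488-492, 1968.

[6] M. Hanke, A. Neubauer, and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.*, 72:21-37, 1995.

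[7] M. Hardt, T. Ma, and B. Recht. Gradient descent learns linear dynamical systems. *J. Mach. Learn. Res.*, 19(29):1-44, 2018.

[8] B. Harrach. A fully globalized solver for discretized inverse elliptic coefficient problems with exact data. arXiv:2609.03631, 2026.

[9] K. Ito and K. Kunisch. The augmented Lagrangian method for parameter estimation in elliptic systems. *SIAM J. Control Optim.*, 28:113-136, 1990.

[10] M. Kahlbacher and S. Volkwein. POD a-posteriori error based inexact SQP method for bilinear elliptic optimal control problems. SFB-Report No. 2010-015, Graz, 2010.

[11] B. Kaltenbacher and P. Manns. Locally-averaged McCormick relaxations for discretization-regularized inverse problems. arXiv:2601.01995, 2026.

[12] E. Kammann, F. Tröltzsch, and S. Volkwein. A posteriori error estimation for semilinear parabolic optimal control problems with application to model reduction by POD. *ESAIM: Math. Model. Numer. Anal.*, 47:555-581, 2013.

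[13] S. Kindermann. Convergence of the gradient method for ill-posed problems. *Inverse Probl. Imaging*, 11:703-720, 2017.

[14] S. Leyffer and P. Manns. McCormick envelopes in mixed-integer PDE-constrained optimization. arXiv:2406.07891.

[15] M. Pokotylo and P. Manns. McCormick relaxations for PDE-constrained optimization on multi-dimensional domains. arXiv:2609.08614, 2026.

[16] O. Scherzer. Convergence criteria of iterative methods based on Landweber iteration for solving nonlinear problems. *J. Math. Anal. Appl.*, 194:911-933, 1995.

[17] W.G. Strang. Eigenvalues of Jordan products. *Amer. Math. Monthly*, 69:37-40, 1962.

[18] F. Tröltzsch and S. Volkwein. POD a-posteriori error estimates for linear-quadratic optimal control problems. *Comput. Optim. Appl.*, 44:83-115, 2009.
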